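\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
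\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}

\title{A Short Convergence Proof for Orthogonal Constrained Minimization with Tensor $\ell_{2,p}$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stripes, dead lines and Gaussian noise in a hyperspectral image can be removed together by a model of Liu, Yu, Lu and Chen, which couples a tensor $\ell_{2,p}$ penalty with an orthogonal constrained low-rank term. Their main theorem states that their proximal block coordinate descent algorithm can accumulate only at first-order stationary points. We give a short, self-contained proof under the same hypotheses. It rests on one inequality between function values. A limit in this inequality shows that an accumulation point solves the subproblem of the current block, and the same limit carries the subsequence on to the next block. Derivatives are taken only afterwards, at the accumulation point, where rotating the factor matrices yields substationarity and symmetry together. The proof needs no summability of the steps, no bound on the iterates, no Lipschitz constants, no limits of subgradients and no uniqueness of the subproblem solutions. It applies unchanged to the multi-scale version of the algorithm.
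\end{abstract}

\section{Introduction}\label{sec:intro}

A hyperspectral image (HSI) records a scene in many spectral bands and is stored as a third order tensor. An observed HSI $\cD\in\R^{I_1\times I_2\times I_3}$ is commonly decomposed as
\[
\cD=\cL+\cS+\mathcal{N},
\]
with a clean image $\cL$, a sparse component $\cS$ containing stripes and dead lines, and Gaussian noise $\mathcal{N}$. Liu et al.~\cite{LYLC} recover $\cL$ and $\cS$ by applying a proximal block coordinate descent (P-BCD) algorithm to a nonconvex nonsmooth problem over Stiefel manifolds.

Their main theorem \cite[Theorem~4.5]{LYLC} asserts that all accumulation points of the algorithm are first-order stationary. Its proof first shows that the iterates are bounded and that the steps of all blocks vanish. It then estimates two residuals of the orthogonal constraints, one by a gradient projection lemma of Gao et al.~\cite{GLCY} and the other by the singular value decomposition (SVD). Finally, it takes limits in these estimates and in the subgradient inclusions of the remaining blocks.

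Shorter routes are suggested by the general theory of block coordinate methods. The difficulty there is that the blocks are updated at different points, and these points must be shown to have a common limit. The arguments closest to ours do this either by sufficient decrease or by uniqueness.

Sufficient decrease based arguments show first that the steps of the whole sequence tend to zero. Grippo and Sciandrone~\cite{GS} treated proximal updates for smooth functions on convex sets, and Xu and Yin~\cite{XY13} treated multiconvex problems. Attouch et al.~\cite{ABRS,ABS} and Bolte et al.~\cite{BST} allowed nonconvex nonsmooth terms; they construct small subgradients at the iterates and use the closedness of the subdifferential. Li et al.~\cite{LBNL} treated smooth objectives on manifolds. The most direct argument of this kind that we know is that of Xu and Yin \cite[Theorem~2.3]{XY17} for prox-linear updates. They derive a descent estimate from Lipschitz continuity, sum it over the iterations, and pass to the limit in the subproblems. Their argument can be adapted to P-BCD by rewriting the updates in prox-linear form, supplying a descent estimate for the last block, which has no proximal term, and computing the normal cone of the Stiefel manifold.

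Uniqueness based arguments follow a convergent subsequence from block to block, as in Bertsekas \cite[Proposition~2.7.1]{Ber}, Tseng~\cite{Tse} and Razaviyayn et al.\ \cite[Theorem~2]{RHL}; see Peng and Vidal~\cite{PV} for differentiable objectives on nonconvex sets. They identify consecutive limits by assuming that the subproblems have unique solutions. This assumption fails for P-BCD, since both the $\ell_{2,p}$ proximal operator and the projection onto a Stiefel manifold can be multivalued.

We show that neither mechanism is needed for the model of~\cite{LYLC}, which reads
\begin{equation}\label{model}
\begin{split}
\min_{\substack{\cS,[\bX_1],[\bX_2],\\ [\bX_3],[\cG],\cL}}\quad
&\frac12\|\cL+\cS-\cD\|_F^2+\gamma\varphi(\cS)+\psi([\cG])\\
&+\frac{\delta}{2}\big\|\sR(\cL)-[\cG]\times_1[\bX_1]\times_2[\bX_2]\times_3[\bX_3]\big\|_F^2\\
\text{s.t.}\quad&[\bX_i]^\top[\bX_i]=[\bI_{n_i}],\quad i=1,2,3,
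\end{split}
\end{equation}
where $\gamma,\delta>0$ and
\begin{itemize}
\item the unknowns are $\cS,\cL\in\R^{I_1\times I_2\times I_3}$, a stack $[\cG]$ of $N$ core tensors of size $n_1\times n_2\times n_3$, and stacks $[\bX_i]$ of $N$ matrices of size $m_i\times n_i$ with $m_i\ge n_i$;
\item $\varphi(\cS)=\|\cS\|_{2,p}^p=\sum_{i_2,i_3}\|\boldsymbol{s}_{:i_2i_3}\|_2^p$ with $p\in(0,1)$, the sum running over the mode-$1$ fibers of $\cS$;
\item $\psi([\cG])=\sum_{j=1}^Nw_j\|[\cG]^{(j)}\|_1$ is an entrywise $\ell_1$ norm with weights $w_j>0$;
\item $\sR:\R^{I_1\times I_2\times I_3}\to\R^{m_1\times m_2\times m_3\times N}$ is a linear block extraction operator. It satisfies $\sR^\top\sR(\cL)=\cW_{\sR}\odot\cL$ for a tensor $\cW_{\sR}$ with positive entries, where $\odot$ is the entrywise product.
\end{itemize}

The theorem is due to Liu et al., and taking limits before derivatives is a classical idea, used for instance in \cite{RHL,Tse,XY17}. Our contribution is the following simplification.
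\begin{itemize}
\item We compare each subproblem with the objective value at the accumulation point. The resulting inequality \eqref{eq:key} gives both the optimality of one block and the convergence needed for the next. No separate argument is required to link the blocks, and the step of the last block is never estimated.
\item We read all the stationarity conditions off one expansion at the accumulation point. For the orthogonal constraints we use the symmetry of $\bH\bX^\top$, where $\bH$ is the Euclidean gradient, a form of the optimality condition found in Wen and Yin~\cite{WY}. This replaces both residual estimates of~\cite{LYLC}. No lemma of~\cite{LYLC} and no general convergence theorem is invoked.
\item The same proof covers the multi-scale algorithm used in the experiments of~\cite{LYLC}. It also bounds the residual on the zero fibers of $\cS$, where the stationarity condition for $\cS$ is void.
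\end{itemize}

Section~\ref{sec:notations} fixes the notation, and section~\ref{sec:algorithm} recalls the algorithm. The proof is in section~\ref{sec:convergence}. Section~\ref{sec:application} gives the two consequences for HSI restoration, and section~\ref{sec:conclusions} concludes.

\section{Notations and Preliminaries}\label{sec:notations}

\subsection{Notations}

We keep the notation of~\cite{LYLC}. All spaces carry the Frobenius inner product and its norm $\|\cdot\|_F$. The mode-$i$ unfolding of a tensor is indicated by the subscript $(i)$, and the mode-$i$ product is defined by $(\cG\times_i\bX)_{(i)}=\bX\cG_{(i)}$. Brackets denote a stack of $N$ matrices or tensors with members $[\,\cdot\,]^{(j)}$. Products, transposes, unfoldings and matrix exponentials of stacks are taken member by member. The stacks of $m\times n$ matrices with $[\bX]^\top[\bX]=[\bI_n]$ form a compact set $[\mathbb{S}_{m,n}]$.

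The Fr\'echet subdifferential $\hat\partial f(x)$ of a continuous function $f$ consists of the vectors $v$ with
\begin{equation}\label{eq:frechet}
f(u)-f(x)-\langle v,u-x\rangle\ge-o(\|u-x\|)\qquad\text{as }u\to x.
\end{equation}
The limiting subdifferential $\partial f(x)$ consists of the limits of $v^k\in\hat\partial f(x^k)$ with $x^k\to x$. We use only the evident inclusion $\hat\partial f(x)\subseteq\partial f(x)$. We also write $\prox_{\lambda f}(x)=\argmin_u\{\lambda f(u)+\frac12\|u-x\|^2\}$.

\subsection{The smooth part of the objective}

With a point $\cZ=(\cS,[\bX_1],[\bX_2],[\bX_3],[\cG],\cL)$ we associate
\begin{equation}\label{eq:aux}
\begin{gathered}
{[\cY]}=[\cG]\times_1[\bX_1]\times_2[\bX_2]\times_3[\bX_3],\qquad
[\cO]=\sR(\cL)\times_1[\bX_1]^\top\times_2[\bX_2]^\top\times_3[\bX_3]^\top,\\
{[\bP_i]}=\sR(\cL)_{(i)},\qquad
[\bQ_i]=\big([\cG]\times_{i'}[\bX_{i'}]\times_{i''}[\bX_{i''}]\big)_{(i)},\\
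{[\bH_i]}=\big([\bX_i][\bQ_i]-[\bP_i]\big)[\bQ_i]^\top,
\end{gathered}
\end{equation}
where $\{i,i',i''\}=\{1,2,3\}$. The objective of \eqref{model} is the continuous function
\[
\Phi(\cZ)=F(\cZ)+\gamma\varphi(\cS)+\psi([\cG]),\qquad
F(\cZ)=\frac12\|\cL+\cS-\cD\|_F^2+\frac\delta2\|\sR(\cL)-[\cY]\|_F^2,
\]
and $F$ is a polynomial of degree at most two in each of the six variables. Unfolding gives
\begin{equation}\label{eq:formX}
\|\sR(\cL)-[\cY]\|_F^2=\|[\bX_i][\bQ_i]-[\bP_i]\|_F^2.
\end{equation}
At a feasible point, the map $[\cG]\mapsto[\cY]$ is a linear isometry whose adjoint sends $\sR(\cL)$ to $[\cO]$, so
\begin{equation}\label{eq:formG}
\|\sR(\cL)-[\cY]\|_F^2=\|[\cG]\|_F^2-2\langle[\cG],[\cO]\rangle+\|\sR(\cL)\|_F^2.
\end{equation}
Hence the partial gradients of $F$ at a feasible point are
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla_{\cS}F=\cL+\cS-\cD,\qquad
\nabla_{[\bX_i]}F=\delta[\bH_i],\qquad
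\nabla_{[\cG]}F=\delta([\cG]-[\cO]),\\
\nabla_{\cL}F=\cL+\cS-\cD+\delta\cW_{\sR}\odot\cL-\delta\sR^\top([\cY]).
\end{gathered}
\end{equation}

\section{Proximal Block Coordinate Descent Algorithm}\label{sec:algorithm}

Number the $s=6$ blocks as $(\cZ_1,\dots,\cZ_s)=(\cS,[\bX_1],[\bX_2],[\bX_3],[\cG],\cL)$. Block $b$ ranges over a closed set $C_b$, which is $[\mathbb{S}_{m_i,n_i}]$ for $b=i+1\in\{2,3,4\}$ and the whole space otherwise. Given $\alpha_{\cS},\alpha_{\bX},\alpha_{\cG}>0$, put
\[
(\alpha_1,\dots,\alpha_s)=(\alpha_{\cS},\alpha_{\bX},\alpha_{\bX},\alpha_{\bX},\alpha_{\cG},0).
\]
The subproblem of block $b$ at a point $\cZ$ has the objective
\[
\Phi_b(\cU;\cZ)=\Phi(\cZ_1,\dots,\cZ_{b-1},\cU,\cZ_{b+1},\dots,\cZ_s)+\frac{\alpha_b}{2}\|\cU-\cZ_b\|_F^2.
\]
Note that $\Phi_b(\cZ_b;\cZ)=\Phi(\cZ)$. Starting from a feasible $\cZ^0$, the P-BCD algorithm \cite[section~3]{LYLC} computes, for $k=0,1,\dots$ and $b=1,\dots,s$,
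\begin{equation}\label{eq:alg}
\cZ_b^{k+1}\in\argmin_{\cU\in C_b}\Phi_b(\cU;\cZ^{k,b}),\qquad
\cZ^{k,b}:=(\cZ_1^{k+1},\dots,\cZ_{b-1}^{k+1},\cZ_b^k,\dots,\cZ_s^k).
\end{equation}
Thus update $b$ moves from $\cZ^{k,b}$ to $\cZ^{k,b+1}$, with $\cZ^{k,1}=\cZ^k$ and $\cZ^{k,s+1}=\cZ^{k+1}$. Any minimizer may be chosen.

In~\cite{LYLC} the updates are also written in the explicit form
\begin{align*}
\cS^{k+1}&\in\prox_{\frac{\gamma}{1+\alpha_{\cS}}\varphi}\Big(\frac{\alpha_{\cS}\cS^k+\cD-\cL^k}{1+\alpha_{\cS}}\Big),&
[\bX_i^{k+1}]&\in\Proj_{[\mathbb{S}_{m_i,n_i}]}\Big(\frac{\alpha_{\bX}[\bX_i^k]+\delta[\bP_i][\bQ_i]^\top}{\alpha_{\bX}+\delta}\Big),\\
{[\cG^{k+1}]}&=\prox_{\frac{1}{\alpha_{\cG}+\delta}\psi}\Big(\frac{\alpha_{\cG}[\cG^k]+\delta[\cO]}{\alpha_{\cG}+\delta}\Big),&
\cL^{k+1}&=\frac{\delta\sR^\top([\cY])+\cD-\cS^{k+1}}{1+\delta\cW_{\sR}},
\end{align*}
where the quantities \eqref{eq:aux} are evaluated at the current point $\cZ^{k,b}$ and the last quotient is entrywise. These formulas describe exactly the minimizers in \eqref{eq:alg}. For $\cS$, $[\cG]$ and $\cL$, complete the square, using \eqref{eq:formG} for $[\cG]$. For $[\bX_i]$, the norms of $[\bX_i]$ and $[\bX_i][\bQ_i]$ are constant on the constraint set. By \eqref{eq:formX}, the subproblem and the projection therefore both maximize $\langle[\bX_i],\alpha_{\bX}[\bX_i^k]+\delta[\bP_i][\bQ_i]^\top\rangle$. Only \eqref{eq:alg} is used below.

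\section{Convergence Analysis of the P-BCD Algorithm}\label{sec:convergence}

First, we recall the definition from~\cite{LYLC}. A point $\bar\cZ$ is a \emph{first-order stationary point} of problem \eqref{model} if, for $i=1,2,3$,
\begin{subequations}\label{eq:stat}
\begin{align}
&\boldsymbol0\in\bar\cL+\bar\cS-\cD+\gamma\partial\varphi(\bar\cS),\label{eq:a}\\
&\boldsymbol0=([\bI_{m_i}]-[\bar\bX_i][\bar\bX_i]^\top)[\bar\bH_i],\label{eq:b}\\
&\boldsymbol0=[\bar\bH_i]^\top[\bar\bX_i]-[\bar\bX_i]^\top[\bar\bH_i],\label{eq:c}\\
&[\bar\bX_i]^\top[\bar\bX_i]=[\bI_{n_i}],\label{eq:d}\\
&\boldsymbol0\in\delta([\bar\cG]-[\bar\cO])+\partial\psi([\bar\cG]),\label{eq:e}\\
&\boldsymbol0=\bar\cL+\bar\cS-\cD+\delta\cW_{\sR}\odot\bar\cL-\delta\sR^\top([\bar\cY]),\label{eq:f}
\end{align}
\end{subequations}
where a bar means evaluation at $\bar\cZ$. Conditions \eqref{eq:b}--\eqref{eq:d} are called substationarity, symmetry and feasibility~\cite{GLCY}.

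Second, we show that an accumulation point solves each of its own subproblems. This holds for any number of blocks and uses nothing about $\Phi$ except continuity.

\begin{lemma}\label{lem:block}
Let $\Phi$ be continuous, let $C_1,\dots,C_s$ be closed, and let $\alpha_1,\dots,\alpha_{s-1}>0$ and $\alpha_s\ge0$. If $\bar\cZ$ is an accumulation point of a sequence $\{\cZ^k\}$ generated by \eqref{eq:alg}, then for each $b$ we have $\bar\cZ_b\in C_b$ and
\begin{equation}\label{eq:block}
\Phi_b(\cU;\bar\cZ)\ge\Phi(\bar\cZ)\qquad\text{for all }\cU\in C_b.
\end{equation}
\end{lemma}

\begin{proof}
All limits are taken along a subsequence with $\cZ^k\to\bar\cZ$. Closedness gives $\bar\cZ_b\in C_b$. No update increases $\Phi$, since the old block is a candidate in \eqref{eq:alg}. By continuity, $\Phi(\bar\cZ)\le\Phi(\cZ^{k,b+1})$ for all $k$ and $b$. The minimum value in \eqref{eq:alg} is $\Phi(\cZ^{k,b+1})+\frac{\alpha_b}{2}\|\cZ^{k,b+1}-\cZ^{k,b}\|_F^2$, and therefore
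\begin{equation}\label{eq:key}
\frac{\alpha_b}{2}\|\cZ^{k,b+1}-\cZ^{k,b}\|_F^2\le\Phi_b(\cU;\cZ^{k,b})-\Phi(\bar\cZ)\qquad\text{for all }\cU\in C_b.
\end{equation}
Suppose that $\cZ^{k,b}\to\bar\cZ$, as is the case for $b=1$. The right-hand side of \eqref{eq:key} is nonnegative and tends to $\Phi_b(\cU;\bar\cZ)-\Phi(\bar\cZ)$, which proves \eqref{eq:block} for this $b$. For $\cU=\bar\cZ_b$ the limit is zero. If $b<s$, then $\alpha_b>0$, so $\cZ^{k,b+1}\to\bar\cZ$ and the argument repeats with $b+1$.
\end{proof}

Lastly, we obtain the theorem of Liu et al.\ by expanding \eqref{eq:block} at $\cU=\bar\cZ_b$.

\begin{theorem}[{\cite[Theorem~4.5]{LYLC}}]\label{thm:main}
If $\bar\cZ$ is an accumulation point of the P-BCD iterates $\{\cZ^k\}$, then $\bar\cZ$ is a first-order stationary point of problem \eqref{model}.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:block} gives \eqref{eq:d} and \eqref{eq:block}. Put $r_1=\gamma\varphi$, $r_5=\psi$, and $r_b=0$ for the other blocks. Since $F$ has degree at most two in each block, \eqref{eq:block} implies that, for some constant $c$,
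\begin{equation}\label{eq:first}
r_b(\cU)-r_b(\bar\cZ_b)+\langle\nabla_bF(\bar\cZ),\cU-\bar\cZ_b\rangle\ge-c\|\cU-\bar\cZ_b\|_F^2\qquad\text{for all }\cU\in C_b.
\end{equation}

For $b=1,5,6$, the set $C_b$ is the whole space, so $-\nabla_bF(\bar\cZ)\in\hat\partial r_b(\bar\cZ_b)$ by the definition \eqref{eq:frechet}. In view of \eqref{eq:grad}, this gives \eqref{eq:a}, \eqref{eq:e} and \eqref{eq:f}.

For $b=i+1\in\{2,3,4\}$, let $[\bOm]$ be a stack of skew-symmetric $m_i\times m_i$ matrices. Their exponentials are orthogonal, so
\[
\cU=\exp(t[\bOm])[\bar\bX_i]=[\bar\bX_i]+t[\bOm][\bar\bX_i]+O(t^2)
\]
lies in $C_b$. Then \eqref{eq:first} gives $t\delta\langle[\bar\bH_i][\bar\bX_i]^\top,[\bOm]\rangle\ge-O(t^2)$ as $t\to0$ from either side, so the inner product vanishes. A matrix orthogonal to all skew-symmetric matrices is symmetric. Hence $[\bar\bH_i][\bar\bX_i]^\top=[\bar\bX_i][\bar\bH_i]^\top$, and multiplication by $[\bar\bX_i]$ on the right yields
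\[
[\bar\bH_i]=[\bar\bX_i][\bar\bH_i]^\top[\bar\bX_i].
\]
Multiplying this identity on the left by $[\bI_{m_i}]-[\bar\bX_i][\bar\bX_i]^\top$ gives \eqref{eq:b}, and multiplying it by $[\bar\bX_i]^\top$ gives \eqref{eq:c}.
\end{proof}

\begin{remark}
Accumulation points exist, although the proof does not need this. The four terms of $\Phi$ are nonnegative, so each stays below $\Phi(\cZ^0)$ along the iterates. As $\varphi$ and $\psi$ are coercive, this bounds $\cS^k$, $[\cG^k]$ and $\cL^k+\cS^k-\cD$. The stacks $[\bX_i^k]$ lie in compact sets.
\end{remark}

Table~\ref{tab:compare} lists the ingredients of the original proof and of the three closest general arguments. Those three are written for other settings, and they would still have to be followed by a derivation of \eqref{eq:b} and \eqref{eq:c}.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\caption{Ingredients used to prove that accumulation points are stationary.}\label{tab:compare}
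\medskip
\begin{tabular}{l|ccccc}
\hline
Proof & Square summable & Subgradients & Bounded & Lipschitz & Unique\\
 & steps & at iterates & iterates & estimates & minimizers\\
\hline
\cite[Theorem~4.5]{LYLC} & Yes & Yes & Yes & Yes & No\\
\cite[Proposition~6(ii)]{ABRS} & Yes & Yes & No & No & No\\
\cite[Theorem~2.3]{XY17} & Yes & No & No & Yes & No\\
\cite[Theorem~2(b)]{RHL} & No & No & Yes & No & Yes\\
This paper & No & No & No & No & No\\
\hline
\end{tabular}
\end{table}

\section{Application to HSI Denoising and Destriping}\label{sec:application}

\subsection{The multi-scale model}

The method tested in~\cite{LYLC} combines global, local and nonlocal extraction operators; see \cite[section~5.4]{LYLC}. Let $\sigma$ range over $q$ scales, each with a fixed operator $\sR_\sigma$, a weight $\delta_\sigma>0$, a core stack $[\cG]_\sigma$ and orthogonal constrained factors $[\bX_i]_\sigma$. The objective becomes
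\[
\frac12\|\cL+\cS-\cD\|_F^2+\gamma\varphi(\cS)+\sum_\sigma\Big(\psi([\cG]_\sigma)+\frac{\delta_\sigma}{2}\|\sR_\sigma(\cL)-[\cY]_\sigma\|_F^2\Big).
\]
The multi-scale algorithm updates $\cS$, the factors and the cores with proximal terms, and then $\cL$ without one. Its convergence is examined numerically in \cite[section~6.3]{LYLC}.

\begin{corollary}
Every accumulation point of the multi-scale algorithm satisfies \eqref{eq:a}, conditions \eqref{eq:b}--\eqref{eq:e} at each scale, and
\[
\boldsymbol0=\bar\cL+\bar\cS-\cD+\sum_\sigma\delta_\sigma\big(\cW_{\sR_\sigma}\odot\bar\cL-\sR_\sigma^\top([\bar\cY]_\sigma)\big).
\]
\end{corollary}

\begin{proof}
The algorithm is \eqref{eq:alg} with $s=4q+2$ blocks, and only $\alpha_s$ vanishes. Thus Lemma~\ref{lem:block} applies. The smooth part again has degree at most two in each block, so the proof of Theorem~\ref{thm:main} applies as well.
\end{proof}

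\subsection{Zero fibers of the sparse component}

Since $p<1$, every vector is a Fr\'echet subgradient of $\|\cdot\|_2^p$ at the origin. Condition \eqref{eq:a} therefore imposes no restriction on a fiber where $\bar\cS$ vanishes, that is, where no stripe has been detected. Inequality \eqref{eq:block} retains a threshold of the kind familiar from $\ell_p$ proximal operators~\cite{MS}.

\begin{corollary}
Let $\bar\cZ$ be an accumulation point of either algorithm. Suppose that $\bar{\boldsymbol s}_{:i_2i_3}=\boldsymbol0$, and let $\boldsymbol e$ be the corresponding fiber of $\cD-\bar\cL$. Then
\[
\|\boldsymbol e\|_2\le\min_{\tau>0}\Big\{\frac{1+\alpha_{\cS}}{2}\,\tau+\gamma\tau^{p-1}\Big\}.
\]
\end{corollary}

\begin{proof}
We may assume $\boldsymbol e\ne\boldsymbol0$. Apply \eqref{eq:block} with $b=1$ to the tensor obtained from $\bar\cS$ by replacing this fiber with $\tau\boldsymbol e/\|\boldsymbol e\|_2$. This gives $\frac{1+\alpha_{\cS}}{2}\tau^2-\tau\|\boldsymbol e\|_2+\gamma\tau^p\ge0$. Now divide by $\tau$.
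\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have proved the stationarity theorem of Liu et al.\ from the single inequality \eqref{eq:key} and one expansion at the accumulation point. The tensor structure enters only through the gradients \eqref{eq:grad}, and the penalties only through their continuity. Like the original theorem, the result concerns accumulation points. Convergence of the whole sequence is a separate question, which is the subject of the Kurdyka--\L{}ojasiewicz arguments in \cite{ABS,BST,XY17}.

\end{document}
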